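# Learning LL(k) Languages from Positive Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of context-free languages from a finite set of sentences and membership queries. Besombes and Marion proved that regular tree languages are identifiable in polynomial time once the examples use every transition of the target. Their examples and queries are trees. Here both are plain words, and the learner has no parser, no equivalence queries and no bound on the size of the target.

We show that an LL(k) language is exactly identifiable, in randomized polynomial time, from any set of words that uses every production of an LL(k) grammar for it. This holds for every fixed k and alphabet. For LL(1), the time is also polynomial in the size of the alphabet.

The corresponding statement is false for LR(0) grammars, which require exponentially many queries. It is also false for regular tree languages if the oracle judges only the yield of a tree.

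## 1 Introduction

### 1.1 Linguistic motivations

Besombes and Marion [9] model language acquisition with two resources. The child hears a few correct sentences, and finds out whether sentences of its own are understood. Their algorithm assumes that the child has already parsed what it hears. It also assumes that the adult judges the tree that the child has in mind.

An actual dialogue consists of words. We ask whether the same two resources suffice when the structure has to be discovered as well.

### 1.2 A model without trees

We keep the paradigm introduced by Angluin [2] and used in [9]. The learner receives a finite sample in which every rule of the target is used. It asks membership queries, then halts and outputs a description of the whole language. Nobody tells it when its hypothesis is right.

Removing the trees creates two difficulties. A query no longer shows where a constituent ends. Moreover, the target has infinitely many configurations, so the usual consistency argument for a finite table gives no reason to stop.

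### 1.3 The results

We overcome both difficulties for the LL(k) grammars, those that can be parsed top-down with k letters of lookahead. Empty productions are allowed.

- For fixed k and alphabet, LL(k) languages are identifiable in time polynomial in the size of the sample. The output is an LL(k) grammar (Theorem 1).
- LL(1) languages are identifiable in polynomial time with no restriction on the alphabet. The output is a deterministic pushdown automaton (Theorem 2).
- LR(0) languages require exponentially many queries, and an exponential dependence on k is unavoidable. The theorem of [9] fails when the oracle sees only yields (Theorem 3).

Both algorithms are randomized and fail with an arbitrarily small probability. In Theorem 1, the degree of the polynomial depends on k and on the alphabet.

### 1.4 A software application

Suppose that a program reads an undocumented LL(1) format, and that we hold a test suite exercising every production. Running the program on an input is a membership query. Theorem 2 recovers an exact recognizer for the format from these data. Grammar mining tools work with the same data [6, 15], but use heuristics that do not guarantee exact identification. Our polynomials have large degrees, and we make no claim of practical efficiency.

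### 1.5 Related works

**Learning from positive examples and membership queries.** The paradigm is known to work for regular word languages [2] and regular tree languages [9]. The closest result is due to Tajima, Tomita, Wakatsuki and Terada [21]. It concerns simple deterministic languages, those generated by LL(1) grammars without empty productions. This class lies strictly below the first level of the infinite LL(k) hierarchy [16, 18].

We borrow from [21] the idea of comparing candidate rules with one another in place of asking equivalence queries. Testing a nonterminal through a context cut out of an example goes back to Ishizaka [13]. Both works rely on nonterminals generating prefix-free languages, which is no longer the case here.

**Other paradigms.** Sakakibara [19] learns context-free grammars from structural membership and equivalence queries. Clark [11] learns congruential grammars from ordinary membership and equivalence queries. Distributional learners using positive data and membership queries converge in the limit, without knowing when they have converged [14]. General context-free grammars are hard to learn with queries under cryptographic assumptions [4].

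**Tools.** Our first table is a quadratic variant of the linear tables of [7]. Nonterminals annotated with lookahead sets come from Rosenkrantz and Stearns [18], who proved that LL(k) equivalence is decidable. Harju and Karhumäki [12] introduced division rings into equivalence problems. Berman and Roos [8] learned one-counter languages by finding repetitions in an infinite minimal automaton.

## 2 LL(k) languages

We view a language P over Σ as a formal series over the field with two elements, as in [5]. Thus P(w) = 1 when w ∈ P. The sum is symmetric difference, and

(PQ)(w) = Σ_{uv=w} P(u)Q(v).

These operations are union and concatenation whenever the latter are unambiguous. The unit is 1 = {ε}, and P has an inverse P⁻¹ when ε ∈ P. We put P° = P ∖ {ε}.

The *norm* ‖P‖ is the length of a shortest word of P, with ‖∅‖ = ∞. Words are ordered by length, then lexicographically. The least word of PQ is the concatenation of the least words of P and Q. So ‖PQ‖ = ‖P‖ + ‖Q‖, and non-empty factors can be cancelled.

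The quotients of P are ∂_u P = {z : uz ∈ P} and P/y = {z : zy ∈ P}. For a letter b,

∂_b(PQ) = (∂_b P)Q + P(ε) ∂_b Q.  (1)

Fix k ≥ 1, and let V be the set of words of length at most k. Let ⌈w⌉ be the prefix of w of length min(k, |w|), and let ⌈P⌉ = {⌈w⌉ : w ∈ P}. For v ∈ V, put P|v = {w ∈ P : ⌈w⌉ = v}.

Our grammars are in *binary form*. Each nonterminal has exactly one equation:

A = ε,  A = a,  A = BC  or  A = B + C.

The last stands for the productions A → B and A → C. All nonterminals are productive and reachable from the axiom S, and all derivations are leftmost. A sequence of nonterminals also denotes the language it generates. We call A *nullable* if ε ∈ A, and *trivial* if A = {ε}.

A *stack* is a sequence γ of nonterminals such that S ⇒* xγ for some word x. Every suffix of a stack is a stack. The grammar is *LL(k)* if

⌈Bγ⌉ ∩ ⌈Cγ⌉ = ∅ for every stack Aγ with A = B + C.

Any LL(k) grammar in the usual sense [1] can be put in this form. One names the terminals, the suffixes of the right-hand sides and the tails of the lists of alternatives. A unit equation A = B becomes A = BI with I = ε.

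The *left corners* of A = B + C are B and C. Those of A = BC are B, and also C when B is nullable.

**Lemma 1.** *Let α be a stack of an LL(k) grammar, let α ⇒\* uγ be a derivation, and let ⌈z⌉ ∈ ⌈γ⌉. Every derivation of uz from α begins with the given one. Hence uz ∈ α if and only if z ∈ γ. Moreover, the grammar is unambiguous and its left-corner relation has no cycle.*

*Proof.* Take z′ ∈ γ with ⌈z′⌉ = ⌈z⌉. Two derivations can only part at a form u₁Aδ with A = B + C and u = u₁u₂. If the given one chooses B and the other chooses C, then u₂z′ ∈ Bδ and u₂z ∈ Cδ. This is impossible because ⌈u₂z′⌉ = ⌈u₂z⌉. Taking γ and z empty gives unambiguity.

A cycle of left corners gives A ⇒⁺ Aβ. Choose a stack Aγ and words p ∈ A, q ∈ β, r ∈ γ. The word z = pqᵏr belongs to Aγ, and ⌈z⌉ ∈ ⌈Aβʲγ⌉ for all j ≥ k. Its derivation would therefore begin with arbitrarily long derivations. ∎

In particular, the equations of an LL(k) grammar hold in our algebra of languages.

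## 3 Learning LL(k) languages

### 3.1 The learning paradigm

A finite set E of words is a *representative sample* for a grammar if every production is used in the derivation of some word of E. After passing to binary form, every nonterminal occurs in such a derivation. This is the only property we use, so E may also contain arbitrary incorrect words.

Put N = Σ_{w∈E} (|w| + 1), and let Fact be the set of factors of words of E. Every nonterminal generates a word of Fact, and so has norm at most N.

The learner receives E, k and η > 0, and may ask whether a word belongs to the target language L. It *identifies* L if it halts and, with probability at least 1 − η, describes L exactly. Polynomial time means polynomial in N and log(1/η).

### 3.2 Observation table

A *system* expresses each of finitely many unknowns as a sum of letters and of products of two unknowns. By induction on the length of words, it has exactly one solution (H_i) in languages not containing ε. The next lemma is a standard identity test [10, 20].

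**Lemma 2.** *Given a system, let P be a sum of terms of the forms 1, a, H_i, H_iH_j and ∂_x H_i. In randomized time polynomial in these data and in ℓ, we can find the least word of P or report that ‖P‖ > ℓ.*

*Proof.* Take commuting variables ξ(t,a). Let P[i,j] be the sum of the monomials ξ(i+1,w₁)⋯ξ(j,w_{j−i}) over the words w ∈ P of length j − i. Then (PQ)[i,j] = Σ_h P[i,h]Q[h,j], so dynamic programming evaluates these polynomials at any point. A quotient by x is obtained by fixing the first |x| groups of variables to spell x, and renumbering the others.

Distinct words give distinct monomials. A non-zero polynomial of degree at most ℓ vanishes at a random point of a field of size 2ʳ with probability at most ℓ/2ʳ [20]. So we can test whether P has a word of a given length with a given prefix. The least word is then found letter by letter. ∎

We make polynomially many calls to this procedure. We choose r so that their total error probability is at most η, and assume from now on that none errs.

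Let 𝒪 be a finite indexed family of languages not containing ε. Suppose that membership in each is computable in polynomial time with the help of the oracle. A subfamily is *closed* if each of its members is a sum of letters and of products of two of its members.

The *observation table* has a row for each letter, each member of 𝒪, and each product of two members. Its columns form a finite set W of words, closed under factors. A cell says whether the word belongs to the language.

A *relation* is a set of rows whose sum is zero. A subfamily is *closed on W* if the equations required for closedness hold on the words of W. There is a largest such subfamily, which we compute by deleting offending members until none remains.

```
Input: the family 𝒪 and a length ℓ
Initialization: W = {ε};
repeat
   Fill in the table, and let 𝒳 be the largest subfamily closed on W;
   Choose an equation, valid on W, for each O in 𝒳;
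   Let (H_O) be the solution of this system;
   Compute a basis of the relations among the letters,
      the members of 𝒳 and their products;
   if one of them fails for H on a word w with |w| ≤ ℓ
      then add the factors of w to W
      else return 𝒳 and the system;
```

**Fig. 1.** The procedure TABLE

**Lemma 3.** *TABLE runs in time polynomial in |𝒪|, |Σ| and ℓ. If O belongs to a closed subfamily, then O ∈ 𝒳 and H_O agrees with O on all words of length at most ℓ.*

*Proof.* The value of a product at w depends only on proper factors of w. So, as long as the chosen equations hold on W, induction on length shows that H_O and O agree on W for all O ∈ 𝒳.

Suppose that a relation fails for H at w, and that adding the factors of w destroys no relation of the table. Then the chosen equations still hold, so H_O and O agree on the enlarged W. The relation therefore holds for H at w, a contradiction. Thus each round but the last increases the rank of the table, which is at most |Σ| + |𝒪| + |𝒪|². Each round takes polynomial time by Lemma 2.

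A closed subfamily is always contained in 𝒳, and its equations are relations of the table. When TABLE stops, H satisfies these equations up to length ℓ. Induction on length concludes the proof. ∎

The learner need not know which subfamily is closed. It only needs one to exist.

### 3.3 Representative sample

We now obtain closed families from E. For words x, y and F ⊆ V, put

⟨x, F, y⟩ = {u : xuy ∈ L and ⌈uy⌉ ∈ F}.

A *ratio* is a language R = PQ⁻¹, where P = ⟨x, F, y⟩, Q = ⟨x′, F′, y⟩ and ε ∈ Q. We compute R(w) with O(|w|² + 1) queries from the recurrence

R(w) = P(w) + Σ_{uv=w, v≠ε} R(u)Q(v).

**Lemma 4.** *Every nonterminal A equals a ratio with x, x′, y ∈ Fact. The languages A° form a closed family.*

*Proof.* Take a derivation S ⇒* xAγ ⇒* xmγ ⇒* xmy′ of a word of E. Let y be the shortest suffix of y′ that belongs to γ. No proper suffix of y is in γ, so

(Pγ)/y = P(γ/y) for every language P.  (2)

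By Lemma 1, ⟨x, ⌈Aγ⌉, y⟩ = (Aγ)/y and ⟨xm, ⌈γ⌉, y⟩ = γ/y. Their ratio is A.

Next, (B + C)° = B° + C° and (BC)° = B°C° + C(ε)B° + B(ε)C°. The linear terms that occur come from left corners. We eliminate them by induction on the left-corner relation. ∎

*Example 1.* Let L = ab\*c and k = 1, and take x = ε, x′ = a, y = c and F = V. The choice F′ = {c} gives the ratio ab\*. The choice F′ = V gives (ab\*)(b\*)⁻¹ = a. Each is a nonterminal of some LL(1) grammar for L, so queries cannot tell where the constituent ends.

Lemma 4 enumerates subsets of V, which is too costly for large alphabets. For k = 1 we shall avoid this by recovering nonterminals only up to an invertible factor.

**Conventions for k = 1.** These apply to Lemmas 5, 6, 8 and 9 and to Section 4.2. The learner appends a new letter ⊣ to every word, and we keep the names L, E and S for the result. The grammar remains LL(1), and the sample remains representative. We take for Σ the letters of E, so |Σ| ≤ N.

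A product μγ of non-empty languages is *clean* if ∂_{ub} μ = ∅ whenever u ∈ μ and b is a letter with ∂_b γ ≠ ∅. By (1), a clean product satisfies

∂_u(μγ) = (∂_u μ)γ if ∂_u μ ≠ ∅,  (3)

∂_{ub}(μγ) = ∂_b γ if u ∈ μ and ∂_b γ ≠ ∅.  (4)

The product in (3) is again clean. By Lemma 1, adjacent factors of a stack form a clean product, and

∂_{xc} L = ∂_c α if S ⇒* xα and ∂_c α ≠ ∅.  (5)

A *node* is a non-empty quotient ∂_x L. By (5), it is the language of the stack reached just after x is produced. Reading a letter c from this stack erases some nullable symbols. It then replaces the next symbol U by a sequence whose language is ∂_c U, and leaves the rest unchanged.

**Lemma 5.** *Put s = (N|Σ| + 1)² and Δ = sN. The nonterminals generate at most s different languages, and ‖∂_c U‖ < Δ whenever U is a nonterminal and ∂_c U ≠ ∅.*

*Proof.* Between two consecutive letters of a derivation, the language of the stack can only shrink. So its sets of first letters form a chain, with at most |Σ| members. By Lemma 1, the prefix produced and this set determine the language of the stack. Counting the empty stack, the derivations of E therefore show at most N|Σ| + 1 stack languages. By cancellation, A is determined by the pair (Aγ, γ).

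Follow the path of left corners from U down to the letter c. Along it, ‖∂_c A‖ decreases to 0 by steps of at most N, and takes at most s values. ∎

**Lemma 6.** *Let 𝒪 consist of the letters and of the languages R°, for the ratios R with x, x′ ∈ Fact⁴, y ∈ Fact and F = F′ = V. Then L belongs to a closed subfamily of 𝒪.*

Here Factʲ is the set of all concatenations of j factors.

*Proof.* Each non-trivial A generates a non-empty word m_A ∈ Fact. If A is not nullable, take its yield in the sample. Otherwise A contains the language of a non-trivial left corner, and we use induction. Put

T_A = ∂_{m_A} A and [A, u] = (∂_u A)T_A⁻¹.

Take x, γ and y as in Lemma 4. If u ≠ ε and ∂_u A ≠ ∅, then (5), (3) and (2) give ⟨xu, V, y⟩ = (∂_u A)(γ/y). Hence

[A, u] = ⟨xu, V, y⟩⟨xm_A, V, y⟩⁻¹.

Also L = ⟨ε, V, ε⟩⟨w, V, ε⟩⁻¹ for any w ∈ E ∩ L.

Let 𝒯 consist of the letters, of L, and of the [A, ub]° with u ∈ Fact², b ∈ Σ and ∂_{ub} A ≠ ∅. This is a subfamily of 𝒪. Let 𝒮 be the linear span of 1, the letters and the products of two members of 𝒯. It suffices to show that L and all these [A, ub] lie in 𝒮. Since T_S = 1, we have L = Σ_b b[S, b] ∈ 𝒮.

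First let Z = [A, u] with u ∈ Fact² non-empty. Applying (1) to ZT_A = ∂_u A gives

∂_b Z = [A, ub] + Z(ε)[A, m_A b].

Therefore Z = Z(ε) + Σ_b b ∂_b Z belongs to 𝒮.

We now treat a non-empty [A, ub] by induction on |u|, and then on the left-corner relation. If A = b, it equals 1. Otherwise the last letter b is produced inside a child B of A. Write u = u₁u₂, where u₁ is the yield of the left sibling if B is the right factor of a product, and u₁ = ε otherwise. In the first case let u′ ∈ Fact be a word of that sibling, and otherwise let u′ = ε.

Let δ be the right sibling if B is a left factor, and δ = 1 otherwise. Alternatives have disjoint sets of first letters. Together with (3) and (4), this gives

∂_{ub} A = (∂_{u₂b} B)δ and ∂_{u′m_B} A = T_B δ.

Hence [A, ub] = [B, u₂b][A, u′m_B].

The second factor is in 𝒮 by the case already treated. The first is in 𝒮 by induction, since either u₂ is shorter than u or B is a left corner. Finally, a product Z₁Z₂ is the sum of Z₁°Z₂° and a linear combination of 1, Z₁ and Z₂. So [A, ub] ∈ 𝒮. ∎

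We can now learn L up to any prescribed length. The next two lemmas show that a polynomial length is enough. They are proved in Appendix B.

**Lemma 7.** *Consider two LL(k) grammars, each with at most n nonterminals, all of norm at most τ. If their languages differ, they differ on a word of length at most*

(k + 1)(nτ + 1)(1 + |V|²(n + 1)^{2(k+1)|V|}).

**Lemma 8.** *For k = 1, two distinct nodes of norm at most n differ on a word whose length is bounded by a fixed polynomial in N and n.*

## 4 Identification of LL(k) languages

### 4.1 Any lookahead over a fixed alphabet

**Theorem 1.** *Fix k and Σ. From any representative sample of an LL(k) grammar and membership queries, its language is identifiable in randomized polynomial time. The output is an LL(k) grammar.*

*Proof.* Let 𝒪 consist of the R°, for all ratios R with x, x′, y ∈ Fact. A *symbol* is a triple X = (R, T_X, F_X), where R is such a ratio and T_X, F_X are non-empty subsets of V. These sets are guesses for the lookaheads of X and of what follows X.

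The number n of symbols is polynomial in N. Let ℓ be the bound of Lemma 7 with τ = N, and run TABLE on 𝒪 and ℓ. Discard the symbols with R° ∉ 𝒳. For the others put H_X = R(ε) + H_{R°}, and discard those with ‖H_X‖ > N.

Among the following equations, keep those that H satisfies up to length ℓ:

- X = ε, where T_X = {ε};
- X = a, where T_X = {a};
- X = YZ, where T_X = ⌈T_Y·T_Z⌉, F_Y = ⌈T_Z·F_X⌉ and F_Z = F_X;
- X = Y + Z, where T_X = T_Y ∪ T_Z, F_Y = F_Z = F_X and ⌈T_Y·F_X⌉ ∩ ⌈T_Z·F_X⌉ = ∅.

The dot denotes ordinary concatenation of sets.

A *selection* is a set of symbols with one kept equation for each, using only symbols of the set, in which every symbol is productive. We compute a selection with the largest possible set as follows. Mark the productive symbols in the usual way, recording the equation that first marks each of them. Delete the unmarked symbols and the equations that mention them, and repeat until nothing is deleted.

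For each nonterminal A of the target, fix a ratio R_A equal to A. For S we take ⟨ε, V, ε⟩⟨w, {ε}, ε⟩⁻¹ with w ∈ E ∩ L, which the learner can name. Call (R_A, ⌈A⌉, ⌈γ⌉) a *true* symbol when Aγ is a stack. By Lemmas 3 and 4, the true symbols and the equations they inherit from the target are kept. These equations make them productive, so they are never deleted.

The learner chooses any surviving symbol (R_S, T, {ε}) as axiom, and outputs the reachable part G′ of its selection.

*G′ is LL(k).* Induction on derivations gives ⌈X⌉ ⊆ T_X. It also shows that, in any stack, the part γ below an occurrence of X satisfies ⌈γ⌉ ⊆ F_X. The condition imposed on sums then gives the LL(k) property.

*G′ is correct up to length ℓ.* By Lemma 1, the languages of G′ satisfy its equations, and its left-corner relation has no cycle. The H_X satisfy the same equations up to length ℓ. By induction on length, and then on left corners, each X agrees with H_X up to length ℓ. So the nonterminals of G′ have norm at most N, and its axiom agrees with L up to length ℓ.

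*G′ generates L.* Consider a selection made only of true symbols and inherited equations. The ratios satisfy these equations exactly, so the same induction shows that it generates L. Thus L too has an LL(k) grammar with at most n nonterminals, all of norm at most N. Lemma 7 concludes the proof. ∎

### 4.2 One letter of lookahead over any alphabet

Lemma 6 yields a system that is correct up to a given length, but this system is not an LL(1) grammar. We use it to explore the nodes of L and to find a finite description of them.

For a node ρ and 0 ≤ r ≤ ‖ρ‖, let ρ^(r) be the quotient of ρ by the prefix of length ‖ρ‖ − r of its least word. It has norm r. We use the same notation for any non-empty language.

An *edge* is a pair e = (ρ, c), where the *source* ρ is a node, c is a letter, and the *target* σ = ∂_c ρ is non-empty. A *position* is a pair (d, b) of an integer and a letter. With r = ‖ρ‖ + d, this position of e is:

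- *inherited* if r < 0, or if r ≤ min(‖ρ‖, ‖σ‖) and ∂_b σ^(r) = ∂_b ρ^(r);
- *fresh* if it is not inherited, r ≤ ‖σ‖ and (σ^(r), b) is an edge;
- *dead* otherwise.

At a fresh position, the edge (σ^(r), b) is the *successor* of e. The *label* of e consists of its *shift* ‖σ‖ − ‖ρ‖ and the status of each position.

Two edges are *alike* if every sequence of positions either can be followed from neither, or leads from both to edges with the same label. The *known* edges are the edges (ρ^(r), b), where ρ = L or ρ = ∂_{xc} L with x ∈ Fact and c ∈ Σ. There are polynomially many, since a node ∂_x L has norm at most N + |x|Δ.

**Lemma 9.** *Every successor of an edge is alike to a known edge.*

*Proof.* Call (μ, c) a *top* of the edge (ρ, c) if ρ is a clean product μγ and ∂_c μ ≠ ∅. The target is then σ = (∂_c μ)γ. We show that a top determines the label, and also a top of each successor.

The shift is ‖∂_c μ‖ − ‖μ‖. For 0 ≤ r < ‖γ‖, equation (4) gives ρ^(r) = γ^(r) = σ^(r). So all positions with r < ‖γ‖ are inherited.

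Let r = ‖γ‖ + i with i ≥ 0, so that d = i − ‖μ‖. When they are defined, ρ^(r) = νγ and σ^(r) = ν′γ, where ν = μ^(i) and ν′ = (∂_c μ)^(i). Both products are clean, and each of ν, ν′ contains ε exactly when i = 0. By (1), the position (d, b) is inherited if and only if both are defined and ∂_b ν = ∂_b ν′.

Suppose that it is not inherited and that ν′ is defined. If i = 0, one of ∂_b ν and ∂_b ν′ is non-empty, so ∂_b γ = ∅ by cleanness. In every case, then, ∂_b σ^(r) = (∂_b ν′)γ. The position is fresh exactly when ∂_b ν′ ≠ ∅, and the successor has top (ν′, b).

It follows that edges with a common top are alike.

Now write the source of an arbitrary edge as a stack ωUγ, where ω is erased and U produces c. Then (ωU, c) is a top, and ∂_c(ωU) = ∂_c U. So each successor has a top ((∂_c U)^(i), b). The sample provides a derivation S ⇒* xUγ′ with x ∈ Fact, and ∂_{xc} L = (∂_c U)γ′. Hence some known edge has the same top. ∎

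**Theorem 2.** *From any representative sample of an LL(1) grammar and membership queries, its language is identifiable in randomized polynomial time, the polynomial being the same for all alphabets. The output is a deterministic pushdown automaton with end marker.*

*Proof.* **Computing with nodes.** We represent a node ∂_x L by the word x. By Lemmas 3 and 6, we obtain a system that describes L up to any polynomial length ℓ. Suppose that the words x have polynomial length and that ℓ is a large enough polynomial. Lemmas 2 and 8 then let us test quotients for emptiness and equality, and find their least words. So we can compute labels and successors exactly.

The sequences of positions used below are no longer than the number of known edges. Following one position raises the norm by less than Δ, and lengthens x by at most one plus the norm of the target. All the words x therefore have polynomial length, and ℓ can be fixed in advance from N.

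**A table of edges.** We proceed as in [2, 3, 9]. Keep a set of sequences of positions, initially containing only the empty sequence. The *row* of an edge records, for each sequence, the label reached or the fact that the sequence cannot be followed.

Suppose that two known edges have equal rows, while their successors at a position π differ on a sequence z. We then add πz. This splits a class of known edges, so it happens fewer times than there are known edges.

When this stops, consider the edges that are alike to known ones. By Lemma 9, they include all their own successors. Alike edges have equal rows and alike successors. So the row of such an edge determines its label and the rows of its successors, and the learner reads this information from the known edges.

**The automaton.** Add a dummy edge e₀ with target L, whose source is given norm 0. Its position (r, b) is fresh if (L^(r), b) is an edge, and dead otherwise. Its successors are known edges.

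The pushdown store represents a sequence e₀, …, e_h, in which e_j is a successor of e_{j−1} at a position (d_j, b_j). For j ≥ 1 it holds only the row of e_j and the integer d_j. Let σ_j be the target of e_j, and n_j the norm of its source. Then n_j = n_{j−1} + d_j, and the source of e_j is σ_{j−1}^(n_j).

We maintain that σ_h is the quotient of L by the input read so far. To read a letter b, the automaton sets d to the shift of the top edge. It then examines the position (d, b) of the top edge:

- if the position is dead, it rejects;
- if it is fresh, it pushes the successor and goes on to the next letter;
- if it is inherited, it pops e_h, adds d_h to d, and examines the new top edge.

During this loop, r = n_h + d is constant and equal to the norm of the current quotient. The required new quotient is always ∂_b σ_h^(r). Indeed, this holds at the start, and an inherited position gives ∂_b σ_h^(r) = ∂_b σ_{h−1}^(r). So the automaton rejects exactly when the new quotient is empty, and otherwise restores the invariant. It accepts once ⊣ has been read.

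It remains to bound d. Since r ≤ ‖σ_h‖, we have d ≤ Δ. For h = 0, d = r ≥ 0. For h ≥ 1, write the source of e_h as ωUγ, as in Lemma 9. By the proof of that lemma, the targets of e_h and of its iterated successors all have the form νγ. So r ≥ ‖γ‖ ≥ n_h − N. Hence |d| ≤ Δ, and the automaton has polynomial size. ∎

*Remark 1.* Suppose that sentences are drawn independently, and that each of the m productions is used with probability at least p. A sample of (1/p) ln(m/η) sentences is then representative with probability at least 1 − η. So both theorems give exact identification from random positive examples.

### 4.3 Limits of the paradigm

**Theorem 3.** *For every n, there are 2ⁿ grammars over eight letters, all LR(0) and LL(n + 3), with a common representative sample of size O(n²). A learner that asks at most q queries identifies a uniformly chosen one with probability at most (q + 1)/2ⁿ.*

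*The same bound holds for a family of regular tree languages with a common representative sample in the sense of [9], if the oracle only says whether a word is the yield of a tree of the target.*

The family and the proof are given in Appendix A.

## 5 Conclusion

For languages that can be parsed top-down with bounded lookahead, a learner needs neither trees nor equivalence queries. One use of each production, together with membership queries, determines the language efficiently. Determinism alone is not enough, as the LR(0) grammars show.

We leave open whether the time can be made polynomial in the size of the alphabet for each fixed k ≥ 2, and whether randomness can be removed.

## References

1. A. V. Aho and J. D. Ullman. *The Theory of Parsing, Translation, and Compiling*, volume 1. Prentice-Hall, 1972.
2. D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.
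3. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
4. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.
5. E. Bakinova, A. Basharin, I. Batmanov, K. Lyubort, A. Okhotin and E. Sazhneva. Formal languages over GF(2). *LATA*, 2018.
6. O. Bastani, R. Sharma, A. Aiken and P. Liang. Synthesizing program input grammars. *PLDI*, 2017.
7. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.
8. P. Berman and R. Roos. Learning one-counter languages in polynomial time. *FOCS*, 1987.
9. J. Besombes and J.-Y. Marion. Learning tree languages from positive examples and membership queries. *ALT*, 2004.
10. A. Bogdanov and H. Wee. More on noncommutative polynomial identity testing. *CCC*, 2005.
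11. A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. *ICGI*, 2010.
12. T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78:347–355, 1991.
13. H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.
14. M. Kanazawa. Learning context-free grammars from positive data and membership queries. *WoLLIC*, 2023.
15. N. Kulkarni, C. Lemieux and K. Sen. Learning highly recursive input grammars. *ASE*, 2021.
16. R. Kurki-Suonio. Notes on top-down languages. *BIT*, 9:225–238, 1969.
17. T. Y. Lam. *A First Course in Noncommutative Rings*, §§6 and 14. Springer, second edition, 2001.
18. D. J. Rosenkrantz and R. E. Stearns. Properties of deterministic top-down grammars. *Information and Control*, 17:226–256, 1970.
19. Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76:223–242, 1990.
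20. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.
21. Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science*, 329:203–221, 2004.

## Appendix A – Examples

We construct the grammars of Theorem 3 over the alphabet {0, 1, a, b, e, f, t, #}. Fix w ∈ {0,1}ⁿ. Besides S, the nonterminals are X(c,i,σ), with c ∈ {a,b}, 0 ≤ i ≤ n and σ ∈ {t,f}. The productions are:

- X(c,i,σ) → c;
- X(c,i,σ) → d X(c,i+1,σ′) for i < n and d ∈ {0,1}, where σ′ = t if and only if σ = t and d = w_{i+1};
- X(a,n,f) → e and X(b,n,t) → e;
- S → σ^{i+1} # X(c,i,σ) for all c, i and σ;
- S → # X(a,0,t).

We call c the *copy* used by a derivation. Within a copy, the input determines the derivation. The last letter, and for e the current value of σ, determines the copy. So the grammar is unambiguous. Its words have length at most n + 3, hence it is LL(n + 3). A complete LR(0) item arises only after a, b, e or a nonterminal, and is then alone in its set. So the grammar is LR(0).

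After the prefix σ^{i+1}#, the two copies together generate

{0,1}^{≤n−i}{a,b} ∪ {0,1}^{n−i}e,

which does not depend on w. After the prefix #, the grammar generates

{0,1}^{≤n}a ∪ ({0,1}ⁿ ∖ {w})e.

The language is therefore K ∖ {#we}, for a language K that does not depend on w.

Let E consist of #a and of the words σ^{i+1}#z of K with z ∈ {a, b, e, 0a, 0b, 1a, 1b}. It has size O(n²) and uses every production, whatever w is.

Fix the random choices of a learner, and answer its queries according to K. These answers are right for all but at most q values of w, and its output is right for at most one value. This gives the bound (q + 1)/2ⁿ.

For the second statement, take a binary symbol h and unary symbols g_a and g_b. To a word z₁…z_l derived in copy c, associate the tree

h(…h(h(g_c(z₁), z₂), z₃)…, z_l).

A deterministic bottom-up automaton recognizes these trees. It reads c, then the prefix up to #, and then follows the nonterminals X(c,i,σ). The trees associated with E do not depend on w. They use every transition of this automaton, and hence of its minimal quotient. A query about yields is a query to K ∖ {#we}, so the same bound applies. ∎

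## Appendix B

We prove Lemmas 7 and 8, after two preliminary observations.

**A division ring.** We use two classical results [17]. A free group has a total order invariant under multiplication on both sides. For a group so ordered, the formal sums over a field that have well-ordered support form a division ring (Mal'cev–Neumann).

Order the free group on Σ first by the sum of the exponents, and then by such an order. Then Σ\* is well ordered, so our algebra of languages embeds in a division ring D. The norm extends to D as the least exponent sum in the support. It is additive on products, and ‖P + Q‖ ≥ min(‖P‖, ‖Q‖).

For P ≠ 0, put

κ(P,Q) = ‖P + Q‖ − ‖P‖.

This number is unchanged when P and Q are multiplied on the same side by the same non-zero element. For λ ≥ 1, the relation κ(P,Q) ≥ λ is an equivalence, and hence a congruence on the multiplicative group of D. In particular,

κ(P,P′) > κ(P,Q) ≥ 1 implies κ(P′,Q) = κ(P,Q).  (6)

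**Nullable runs.** Let Uγ be a stack with U nullable and non-trivial. Take a non-empty u ∈ U and z ∈ γ. If ⌈uz⌉ were in ⌈γ⌉, Lemma 1 would force every derivation of uz from Uγ to erase U, which is false. So ⌈γ⌉ is strictly contained in ⌈Uγ⌉. Consequently, a run of nullable symbols in a stack contains fewer than |V| non-trivial ones.

### Proof of Lemma 7

Let w = w₁…w_m be a shortest word on which the languages L₁ and L₂ differ, with w ∈ L₁. For 0 ≤ t ≤ m, put

v_t = ⌈w_{t+1}…w_m⌉,  P_t = (∂_{w₁…w_t} L₁)|v_t,  Q_t = (∂_{w₁…w_t} L₂)|v_t.

By minimality, ‖P_t + Q_t‖ = m − t. Let

λ_t = κ(P_t,Q_t) = m − t − ‖P_t‖.

Since w_{t+1}P_{t+1} ⊆ P_t, this sequence is non-increasing. It ends with λ_m = 0. We bound the size of its decreases, and then their number.

*Size of a decrease.* Let α_t be the stack just after t letters in the derivation of w, with α₀ the axiom. By Lemma 1, P_t = α_t|v_t. Producing a letter pushes at most n symbols, because they hang from a path of left corners. So ‖α_{t+1}‖ ≤ ‖α_t‖ + nτ.

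If t + k ≤ m, then v_t α_{t+k} ⊆ P_t. Otherwise P_t = {v_t}. In both cases,

‖α_t‖ ≤ ‖P_t‖ ≤ ‖α_t‖ + k(nτ + 1).

With M = (k + 1)(nτ + 1), we obtain ‖P₀‖ ≤ M and λ_t − λ_{t+1} ≤ M.

*Number of decreases.* Suppose that λ_t ≥ 1. Then Q_t is non-empty, so Q_t = β_t|v_t for a stack β_t of the second grammar.

Write α_t = μ_t γ_t, where μ_t is the shortest prefix of norm at least k + 1, or the whole stack if there is none. Write β_t = ν_t δ_t in the same way. The *profile* of t consists of v_t, v_{t+1} and the languages μ_t and ν_t.

By the bound on nullable runs, μ_t and ν_t each contain at most (k + 1)|V| non-trivial symbols. So there are at most

C = |V|²(n + 1)^{2(k+1)|V|}

profiles.

By the choice of μ_t, we have P_t = pγ_t and P_{t+1} = p′γ_t, where

p = μ_t|v_t and p′ = (∂_{w_{t+1}} p)|v_{t+1}.

Thus P_{t+1}P_t⁻¹ = p′p⁻¹ depends only on the profile. The same holds for Q_{t+1}Q_t⁻¹.

Suppose that t has the same profile as some i < t. Then

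P_{t+1} = P_{i+1}P_i⁻¹P_t and Q_{t+1} = Q_{i+1}Q_i⁻¹Q_t.

Both λ_i and λ_{i+1} are at least λ_t. Since κ ≥ λ_t is a congruence, λ_{t+1} ≥ λ_t.

So the sequence decreases only at the first occurrence of a profile. Hence m = ‖P₀‖ + λ₀ ≤ M(1 + C). ∎

### Proof of Lemma 8

Let w = w₁…w_m be a shortest word on which the nodes ρ and σ differ, with w ∈ ρ. Let ρ_t and σ_t be their quotients by w₁…w_t, and put

λ_t = κ(ρ_t,σ_t) = m − t − ‖ρ_t‖.

This sequence is non-increasing and ends at 0. By Lemma 5, it falls by at most Δ at each step.

Call t a *drop* if λ_{t−1} > λ_t ≥ 1. Then m ≤ n + Δ(1 + number of drops). Different drops have different values λ_t, and we shall count these values.

Start from stacks for ρ and σ. While λ_t ≥ 1, both stacks can read w_t. Let U_t and U′_t be the symbols that produce it, and γ_t and δ_t the parts below them. Then

ρ_t = p_t γ_t and σ_t = q_t δ_t, where p_t = ∂_{w_t} U_t and q_t = ∂_{w_t} U′_t.

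Let t be a drop. Let i < t be the later of the steps at which U_t and U′_t were pushed, with i = 0 if both belong to the initial stacks. The initial stack of ρ has at most |V|(n + 1) non-trivial symbols, which bounds the number of drops with i = 0.

Suppose that i ≥ 1 and that U_t was pushed at step i. The other case is symmetric. By (3) and (4),

ρ_t = aγ_i, where a = ∂_{w_t}(p_i^(j)) for some j < Δ.

Put Z = a p_i⁻¹q_i. It is determined by two languages of nonterminals, two letters and j, so it has polynomially many possible values. Since κ(p_iγ_i, q_iδ_i) = λ_i > λ_t, equation (6) gives

λ_t = κ(Zδ_i, σ_t).

If U′_t was also pushed at step i, then σ_t = a′δ_i, where a′ has the same form as a. So λ_t = κ(Z,a′), which has polynomially many possible values.

Otherwise δ_i = ωδ_t for a factor ω of a stack. Then

λ_t = κ(ω,Y), where Y = Z⁻¹q_t.

There are polynomially many possible Y, and ‖ω‖ = ‖Y‖ < 2Δ. It remains to count the drops with a given Y, although there may be exponentially many candidates for ω.

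Let θ be the factor ω of the first drop with this Y. For a later one, put λ = λ_t. By (6), κ(ω,θ) = λ. We may assume λ > Δ, which excludes at most Δ values. Note that ω and θ have the same least word.

Write ω = X₁…X_l, omitting trivial symbols, and put ω_j = X_{j+1}…X_l. Let c_j be the smallest first letter of X_j. Let u_j be the least word of X₁…X_{j−1}, which is a prefix of the least word of θ. By (3) and (4),

∂_{u_j c_j} ω = (∂_{c_j} X_j) ω_j.

Define Y₀ = θ and

Y_j = (∂_{c_j} X_j)⁻¹ ∂_{u_j c_j} θ for 1 ≤ j ≤ l.

Given θ, the element Y_j depends only on |u_j| and on the language X_j. Moreover,

‖∂_{u_j c_j}(ω + θ)‖ ≥ ‖ω‖ + λ − |u_j| − 1 ≥ ‖ω_j‖ + λ − 1.

Since ‖∂_{c_j} X_j‖ < Δ, it follows that κ(ω_j,Y_j) ≥ λ − Δ. This also holds for j = 0.

Now ω_{j−1} = X_j ω_j and ω_l = 1. So all the numbers

κ(Y_{j−1}, X_jY_j) for 1 ≤ j ≤ l, and κ(Y_l, 1),

are at least λ − Δ. They cannot all exceed λ, for otherwise κ(θ, X₁…X_l) > λ. Hence one of them lies between λ − Δ and λ.

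Given θ, each of these numbers is determined by at most two languages of nonterminals and two integers below 2Δ. So λ lies within Δ of one of polynomially many numbers. The number of drops is therefore polynomial in N and n, and so is m. ∎
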